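# Isolation of Sensor Attacks Below the Noise Level for Discrete-time Nonlinear Systems with Independent Measurement Noise of Unknown Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study attack isolation and state estimation for discrete-time nonlinear systems with bounded trajectories when at most $q<p/2$ of $p$ sensors are attacked. The noise is bounded, zero-mean, independent across sensors and i.i.d. in time, but its distribution is unknown. We treat two settings. In the first, every $p-2q$ sensors detect the state exponentially, and the input and the attack are independent of the noise of the attack-free sensors. In the second, every $p-2q$ sensors determine the state from finitely many later outputs, the attacker may know all past and present signals, and feedback is allowed with a fixed delay. In both settings, $N$ samples determine the joint empirical distribution of the true state and the data to accuracy $(\log N)^{-1/11}$ with high probability. If the noise variances are equal, this isolates every attack of truncated power at least $2(\log N)^{-1/12}$ that does not anticipate or react to the current noise sample of its sensor, and accuses no attack-free sensor. It also gives a causal estimator that asymptotically matches the best finite-memory Lipschitz filter chosen in hindsight. Logarithmic rates are unavoidable in the first setting: in a second-order system with monotone nonlinearities, attacks with power of order $(\log N)^{-6}$ can escape every test.

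## I. Introduction

Control systems that receive their measurements over a network can be misled by false data. A large injection is easy to notice, so a careful attacker will stay under the sensor noise and remain there for a long time. The operator must keep estimating the state and must also find out which sensors are compromised. The second task is called attack isolation.

For linear systems with $p$ sensors, $q$ attacks can be corrected when every $p-2q$ sensors observe the state [1], [2]. Yang, Murguia, Kuijper and Nešić [3] extended the multi-observer scheme of [2] to discrete-time systems with monotone nonlinearities, using circle-criterion observers with input-to-state stable (ISS) errors. They also proposed to isolate attacks by voting over a window of $N$ samples. They simulated this rule on attacks comparable to the noise, but gave no guarantee for it. Later work covers wider classes of nonlinear systems [4]–[8]. The isolation guarantees known to us for these classes require the attack to exceed a threshold computed from a noise bound. With worst-case noise this cannot be avoided, since a small attack is itself an admissible noise signal.

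With random noise of known statistics, linear systems allow more, through residual tests over long windows [9] or watermarking [10]. For nonlinear systems there are two obstacles. First, a chaotic trajectory may be impossible to denoise however long the record is [11], so one cannot simply recover the state and inspect the residuals. Second, noise that passes through a nonlinearity leaves a bias. This bias depends on the noise distribution, and a small attack can imitate it.

In this manuscript, we show that neither obstacle sets a floor for isolation. We do not try to recover the state. We recover the joint empirical distribution of the state and the data, so that any Lipschitz time average available to an auditor who sees the true state can be computed from the corrupted data. We assume bounded trajectories, independent zero-mean noise with a known bound, and one of the two settings in the abstract. The first setting needs no more redundancy than [3]. No ergodicity or excitation is required of the trajectory, and no watermark is added. We then obtain an isolation algorithm with a guarantee, and an estimator whose mean square error asymptotically pays nothing, relative to finite-memory filters, for not knowing the attacked set or the noise distribution. Finally, we prove that isolating attacks of power $\delta$ can require a window exponential in a power of $1/\delta$. Our algorithm involves a large finite search, and we do not claim that it is computationally efficient.

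The closest result in control is [9], which treats linear systems with Gaussian noise of known covariance. The closest technique comes from deconvolution with unknown noise [12], [13]. Gassiat, Le Corff and Lehéricy [13] identify a signal distribution from i.i.d. noisy samples with two dependent blocks, by matching the zeros of entire functions and bounding their growth. Our Proposition 1 is a finite-moment form of that idea, in which the plant dynamics supply the dependence and adversarial side data are allowed. Using later measurements as instruments is classical. Polynomial debiasing and lower bounds by moment matching follow [14], [15]. Filtering by means of estimated losses follows [16], and the rule for choosing among sensor subsets is adapted from [2], [3].

The paper is organized as follows. Section II contains preliminary results. Section III estimates the state statistics from one attack-free subset of sensors. Section IV combines the subsets and constructs the state estimator. Section V treats isolation and its limits. Section VI concludes.

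## II. Preliminaries

### A. Notation

We write $|\cdot|$ for the maximum norm and $|\cdot|_2$ for the Euclidean norm. Lipschitz constants refer to $|\cdot|$, and a *cube* is a set $[-1,1]^b$. For a polynomial $P$, $\|P\|_\infty$ is its maximum modulus on the cube and $\|P\|_1$ is the sum of the moduli of its coefficients. The subvector of $h$ indexed by $S$ is $h_S$. Constants $C$, and terms $o(1)$ as $N\to\infty$, may depend on the system and on fixed design parameters. They never depend on the noise distributions, the initial state, the input or the attack.

### B. Definitions and lemmas

**Definition 1.** The Kantorovich distance between probability measures on a cube is
$$\operatorname{dist}(\mu,\tilde\mu)=\sup\Big\{\int g\,d\mu-\int g\,d\tilde\mu:\ g\text{ is 1-Lipschitz}\Big\}.$$

**Lemma 1** [17]. Let $d\ge1$ be an integer.

(a) If $g:[-1,1]^b\to[-1,1]$ is $\Lambda$-Lipschitz, there is a polynomial $P$ of degree at most $d$ in each variable with $\|P\|_\infty\le1$ and $\|P-g\|_\infty\le C_0\Lambda b/d$. Here $C_0$ is absolute, and $P$ contains only variables on which $g$ depends.

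(b) If $P$ has degree at most $d$ in each variable, then $\|\partial_jP\|_\infty\le d^2\|P\|_\infty$.

Part (a) follows by applying Jackson's operator, which is positive and preserves constants, to each variable in turn. Part (b) is Markov's inequality.

**Definition 2.** A *noise law* is a probability measure on $[-1/5,1/5]$ with mean zero. Its moment generating function is $\psi(\zeta)=\mathbb E\,e^{\zeta m}$, $\zeta\in\mathbb C$.

Every such function satisfies $|\psi(\zeta)|\le e^{|\zeta|}$. For $|\zeta|\le1$ we also have $|\psi(\zeta)-1|\le e-2$, so $|\psi(\zeta)|\ge1/4$.

Let $\nu$ be a product of noise laws with generating functions $\psi_j$. By Taylor's formula, every polynomial $P(\mathbf s,\mathbf v)$ satisfies
$$\int P(\mathbf s+\mathbf m,\mathbf v)\,d\nu(\mathbf m)=\Big(\prod_j\psi_j(\partial_{\mathbf s_j})P\Big)(\mathbf s,\mathbf v).\tag{1}$$
Power series in $\partial$ terminate on polynomials, so this operator has the inverse $\mathcal U_\nu=\prod_j\psi_j(\partial_{\mathbf s_j})^{-1}$. Thus $(\mathcal U_\nu P)(\mathbf s+\mathbf m,\mathbf v)$ is an unbiased estimate of $P(\mathbf s,\mathbf v)$. The operator $\mathcal U_\nu$ raises no degree and introduces no variable.

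**Lemma 2.** If $P$ is a complex polynomial of total degree at most $t\ge1$ in $b$ variables, then $\|P\|_1$ and $\|\mathcal U_\nu P\|_1$ are at most $(132bt)^t\|P\|_\infty$.

*Proof.* Expand $P$ in products of Chebyshev polynomials. There are at most $(b+1)^t$ terms. Each coefficient has modulus at most $2^t\|P\|_\infty$, and each product has $\|\cdot\|_1\le3^t$. Hence $\|P\|_1\le(12b)^t\|P\|_\infty$.

By Cauchy's estimate, the Taylor coefficients of $1/\psi$ have modulus at most 4. For $l\ge1$ this gives $\|\psi(\partial)^{-1}s^l\|_1\le4e\,l!\le(11l)^l$. So $\mathcal U_\nu$ increases $\|\cdot\|_1$ by a factor of at most $(11t)^t$. ∎

**Lemma 3.** Let $\psi$ be the generating function of a noise law, and let $\Gamma$ be analytic on $|\zeta|\le R$ with $|\psi\Gamma|\le\varepsilon$ there. Then $|\Gamma|\le\varepsilon e^{3R}$ on $|\zeta|\le R/2$.

*Proof.* By Jensen's formula, $\log|\psi|$ has nonnegative mean on $|\zeta|=R$. Since $\log|\psi|\le R$, its negative part $\log^-|\psi|$ has mean at most $R$. The function $\log|\Gamma|$ is subharmonic and is at most $\log\varepsilon+\log^-|\psi|$ on that circle. The Poisson kernel at points with $|\zeta|\le R/2$ is at most 3, and the claim follows. ∎

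## III. An estimator of state statistics robust to measurement noise of unknown distribution

We consider the system
$$x^+=F(x,u),\qquad y_i=h_i(x)+a_i+m_i,\quad i=1,\dots,p,\tag{2}$$
with state $x\in\mathbb R^n$, known input $u$, noise $m_i$ and attack $a_i$. The maps $F$ and $h$ are known, and $h$ is Lipschitz. The state and the input remain in known compact sets $\mathbb X$ and $\mathbb U$. We have $a_i\equiv0$ outside a fixed unknown set $W$ with $\operatorname{card}(W)\le q<p/2$. The attack may be unbounded. The systems of [3] have $F=Ax+Gf(Hx)+u$, where $u$ stands for their known term.

A bound on the noise is known. It may be conservative, and we use it only to choose units. In these units, $\mathbb X$ and $\mathbb U$ lie in cubes, $|h_i|\le1/5$ on $\mathbb X$, and $|m_i|\le1/5$. From now on all readings $y_i$ are clipped to $[-1,1]$, which does not affect attack-free sensors.

**Assumption 1.** The variables $m_i(k)$ are independent over $i$ and $k$, and $m_i(k)$ has an unknown noise law $\nu_i$.

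**Assumption 2.** One of the following two settings holds. In each, the inequality is required for all $S$ with $\operatorname{card}(S)=p-2q$, and for all pairs of solution segments $x,\tilde x$ in $\mathbb X$ with inputs $u,\tilde u$ in $\mathbb U$.

**(A)** There are $c,\gamma>0$ and $\lambda\in(0,1)$ such that, for $k\ge1$,
$$|x(k)-\tilde x(k)|\le c\lambda^k+\gamma\max_{0\le j<k}\max\{|h_S(x(j))-h_S(\tilde x(j))|,\ |u(j)-\tilde u(j)|\}.\tag{3}$$
The collection $(x(0),u,a,m_W)$ is independent of the noise of the attack-free sensors.

**(B)** There are $\gamma>0$ and $\ell\ge1$ such that
$$|x(0)-\tilde x(0)|\le\gamma\max_{1\le j\le\ell}\max\{|h_S(x(j))-h_S(\tilde x(j))|,\ |u(j-1)-\tilde u(j-1)|\}.\tag{4}$$
There is a filtration $(\mathcal F_k)$ such that $x(0)$, $m(k)$, $a(k)$ and $u(0),\dots,u(k+\ell)$ are $\mathcal F_k$-measurable, and $m(k+1)$ is independent of $\mathcal F_k$.

In (A), the attacker may know the whole trajectory and the noise of the attacked sensors. In (B), the attacker may know all past and present signals, and $u$ may be any feedback computed $\ell$ steps ahead.

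When $F$ and $h$ are globally Lipschitz, (3) follows from the hypothesis of [3]. Indeed, suppose that $S$ has an exponentially ISS observer with linear gain whose estimate at time $k$ uses outputs before $k$. Started at $\tilde x(0)$ and fed with $h_S(\tilde x)$, it returns $\tilde x$. Viewing the same data as noisy measurements of $x$ gives (3) for $u=\tilde u$, with first term $c\lambda^k|x(0)-\tilde x(0)|$. For unequal inputs, iterate this bound over blocks of a fixed length $k_0$ with $c\lambda^{k_0}\le1/2$. On each block the solution is Lipschitz in the input.

Inequality (4) is $\ell$-step observability combined with invertibility of the dynamics.

**Example 1.** The example in [3] has $p=4$, $q=1$ and $F=Ax+G\sin(Hx)+Bu$, with $HA^{-1}G=0.14$. Any two of its sensors determine the current state, which gives (3). Moreover,
$$HA^{-1}(x^+-Bu)=Hx+0.14\sin(Hx),$$
so $x$ is a Lipschitz function of $(x^+,u)$. Hence (4) holds with $\ell=1$ on any compact set.

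Fix a memory $w\ge1$ and define the *record*
$$z(k)=\big(u(k-w),\dots,u(k-1),\ y(k-w),\dots,y(k)\big).$$
A *window* is a set of $N$ consecutive times, none smaller than $w$. Our objective is to estimate, from the data in the window, the joint empirical distribution
$$\mu_N=\frac1N\sum_{k\in\text{window}}\delta_{(x(k),z(k))}.$$
We use the parameters
$$D=\lceil\log N\rceil,\qquad L=\lceil(\log\log N)^2\rceil,\qquad\eta=N^{-1/3},$$
and take $N$ so large that $L>w$ and, in (B), $L>\ell$.

Fix $S$ with $\operatorname{card}(S)=p-2q$. For a reference time $k$, we define a set of sensor–time pairs, called *slots*, and a vector $\mathbf v(k)$ of side data.

- In (A), the slots are $S\times\{k-L,\dots,k\}$. The vector $\mathbf v(k)$ lists $u(k-L),\dots,u(k-1)$ and the readings outside $S$ at times $k-w,\dots,k$.
- In (B), the slots are $S\times\{k+1,\dots,k+\ell+1\}$. The vector $\mathbf v(k)$ lists $u(k-w),\dots,u(k+\ell)$ and all readings at times $k-w,\dots,k$.

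Let $\mathbf s(k)$, $\mathbf m(k)$ and $\mathbf y(k)$ list the values of $h_i(x)$, $m_i$ and $y_i$ in the slots. In both settings, $z(k)$ is a subvector of $(\mathbf y(k),\mathbf v(k))$. The total number $b$ of entries in $(\mathbf s,\mathbf m,\mathbf v)$ is $O(L)=D^{o(1)}$.

We call $(x,\mathbf s,\mathbf v)$ *admissible* if $x$ and $\mathbf s$ are the reference state and the slot values of a solution segment in $\mathbb X$ driven by the inputs listed in $\mathbf v$. The readings listed in $\mathbf v$ are arbitrary in $[-1,1]$. For $i\in S$, let $j(i)$ be the slot $(i,k)$ in (A) and the slot $(i,k+1)$ in (B).

**Lemma 4.** There are maps $\Psi$ and $\Psi_i$, $i\in S$, between cubes, with Lipschitz constants independent of $N$, such that every admissible triple satisfies
$$|x-\Psi(\mathbf s,\mathbf v)|\le C\lambda^L,\qquad|\mathbf s_{j(i)}-\Psi_i(\mathbf s,\mathbf v)|\le C\lambda^L.$$
The map $\Psi_i$ does not depend on $\mathbf s_{j(i)}$. In (B), both errors are zero.

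*Proof.* Suppose that a set of pairs $(\xi,\omega)$, with $\xi$ scalar, satisfies $|\xi-\tilde\xi|\le\varepsilon+\Lambda|\omega-\tilde\omega|$ for any two of its members. Then the function $\omega\mapsto\inf_{(\tilde\xi,\tilde\omega)}(\tilde\xi+\Lambda|\omega-\tilde\omega|)$ is $\Lambda$-Lipschitz and is within $\varepsilon$ of $\xi$ on the set. We clip it to $[-1,1]$.

In (A), apply this with (3) to the entries of $x(k)$ and to $h_i(x(k))$, using the slots before time $k$. In (B), apply it with (4) to the entries of $x(k)$, using the slots at times $k+1,\dots,k+\ell$, and to $h_i(x(k+1))$, using the slots at times $k+2,\dots,k+\ell+1$. ∎

**Definition 3.** A *model* $M$ is a distribution of $(x,\mathbf s,\mathbf v,\mathbf m)$ such that:

- $(x,\mathbf s,\mathbf v)$ is admissible;
- $\mathbf m$ is independent of $(x,\mathbf s,\mathbf v)$ and has independent entries;
- each entry of $\mathbf m$ has a noise law that depends only on its sensor.

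We put $\mathbf y=\mathbf s+\mathbf m$ and write $\mu[M]$ for the distribution of $(x,z)$. The *data moments* of $M$ are the expectations of the monomials in $(\mathbf y,\mathbf v)$ of total degree at most $D$.

The next proposition is the central estimate. The two models in it may have different noise laws.

**Proposition 1.** If the data moments of two models $M$ and $\tilde M$ differ by at most $3\eta$, then
$$\operatorname{dist}(\mu[M],\mu[\tilde M])\le D^{-2/21+o(1)}.$$

*Proof.* Put $d=\lceil D^{2/21}\rceil$ and $R=d^5$. Then $e^R$ and $R^d$ are $N^{o(1)}$, and $\lambda^L$ decays faster than every power of $D$. We write $\mathbb E,\nu$ and $\tilde{\mathbb E},\tilde\nu$ for the expectation and the distribution of $\mathbf m$ in the two models.

*Step 1: the generating functions almost divide each other.* Fix $i\in S$. Write $j=j(i)$, and let $\psi,\tilde\psi$ be the generating functions of the noise of sensor $i$ in the two models. By Lemmas 1(a) and 4, there is a polynomial $Q(\mathbf s,\mathbf v)$ that does not contain $\mathbf s_j$, has total degree at most $RD^{o(1)}$, and satisfies
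$$\|Q\|_\infty\le1,\qquad|\mathbf s_j-Q|\le\frac1{8R}\quad\text{on admissible triples}.$$
For $|\zeta|\le R$, define
$$P_\zeta=\sum_{l=0}^{10R}\frac{(-\zeta Q)^l}{l!},\qquad Y_\zeta=\mathcal U_\nu P_\zeta.$$
These polynomials have total degree at most $R^2D^{o(1)}=D^{20/21+o(1)}$. Since $\|P_\zeta\|_\infty\le e^R$, Lemma 2 gives $\|Y_\zeta\|_1\le N^{o(1)}$. On admissible triples,
$$|e^{\zeta\mathbf s_j}P_\zeta-1|\le(e^{1/8}-1)+e^{2R}(e/10)^{10R}\le\tfrac14.\tag{5}$$

The polynomial $Y_\zeta(\mathbf y,\mathbf v)$ does not contain $\mathbf y_j$. By independence of $\mathbf m_j$ in both models, and unbiasedness of $Y_\zeta$ in $M$,
$$\mathbb E[e^{\zeta\mathbf y_j}Y_\zeta]=\psi(\zeta)\alpha(\zeta),\qquad\tilde{\mathbb E}[e^{\zeta\mathbf y_j}Y_\zeta]=\tilde\psi(\zeta)\tilde\alpha(\zeta),\tag{6}$$
where
$$\alpha(\zeta)=\mathbb E[e^{\zeta\mathbf s_j}P_\zeta(\mathbf s,\mathbf v)],\qquad\tilde\alpha(\zeta)=\tilde{\mathbb E}[e^{\zeta\mathbf s_j}Y_\zeta(\mathbf y,\mathbf v)].$$
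Both functions are entire and equal 1 at $\zeta=0$. On $|\zeta|\le R$ we have $|\alpha-1|\le1/4$ by (5), and $|\tilde\alpha|\le N^{o(1)}$.

Replace $e^{\zeta\mathbf y_j}$ in (6) by its Taylor polynomial of degree $\lfloor D/2\rfloor$. Since $R=o(D)$, the remainder is at most $e^Re^{-D/2}$ for large $N$. The product of this Taylor polynomial with $Y_\zeta$ has degree at most $D$ and $\|\cdot\|_1\le N^{o(1)}$. The hypothesis on the moments therefore shows that the two expectations in (6) differ by at most $N^{-1/3+o(1)}$.

Put $\Gamma=\tilde\alpha/\alpha$. Exchanging the two models gives a second function $\tilde\Gamma$. Both are analytic on $|\zeta|\le R$, equal 1 at the origin, and for large $N$ satisfy
$$|\Gamma|,|\tilde\Gamma|\le N^{o(1)},\qquad|\psi-\tilde\psi\Gamma|\le N^{-1/4},\qquad|\tilde\psi-\psi\tilde\Gamma|\le N^{-1/4}.\tag{7}$$

*Step 2: the cumulants are close.* By (7),
$$|\psi(1-\Gamma\tilde\Gamma)|=|(\psi-\tilde\psi\Gamma)+\Gamma(\tilde\psi-\psi\tilde\Gamma)|\le N^{-1/4+o(1)}.$$
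Lemma 3 gives $|1-\Gamma\tilde\Gamma|\le1/2$ on $|\zeta|\le R/2$, so $\Gamma$ has no zero there. Also $|\tilde\psi\Gamma|\le2e^R$ on $|\zeta|\le R$, so Lemma 3 gives $|\Gamma|\le2e^{4R}$ on $|\zeta|\le R/2$.

Hence $\log\Gamma$ is analytic on the smaller disc, vanishes at 0, and has real part at most $5R$. By the Borel–Carathéodory inequality, its $l$-th Taylor coefficient has modulus at most $10R(2/R)^l$.

On the unit disc, write $\log(\psi/\tilde\psi)=\sum_l\kappa_{i,l}\zeta^l$. Both laws have mean zero, so $\kappa_{i,0}=\kappa_{i,1}=0$. On this disc, (7) and $|\psi|\ge1/4$ give $|1-\Gamma\tilde\psi/\psi|\le4N^{-1/4}$. Therefore
$$|\log\Gamma-\log(\psi/\tilde\psi)|\le8N^{-1/4}.$$
Cauchy's estimate and $R^d=N^{o(1)}$ now give
$$|\kappa_{i,l}|\le11R(2/R)^l,\qquad2\le l\le d.\tag{8}$$

*Step 3: transfer to Lipschitz functions.* Let $g(x,z)$ be 1-Lipschitz. After subtracting a constant, $|g|\le1$. Substitute $\Psi(\mathbf s,\mathbf v)$ for $x$, and read $z$ from $(\mathbf s+\mathbf m,\mathbf v)$, clipped to the cube. By Lemmas 1(a) and 4, there is a polynomial $P(\mathbf s,\mathbf m,\mathbf v)$ of degree at most $d$ in each variable such that $\|P\|_\infty\le1$ and, under both models,
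$$|g(x,z)-P|\le Cb/d+C\lambda^L.\tag{9}$$
Let $\bar P(\mathbf s,\mathbf v)=\int P\,d\nu(\mathbf m)$. Its total degree is at most $bd=D^{2/21+o(1)}$, so $\|\mathcal U_\nu\bar P\|_1\le N^{o(1)}$ by Lemma 2. Hence
$$\mathbb EP=\mathbb E[(\mathcal U_\nu\bar P)(\mathbf y,\mathbf v)]=\tilde{\mathbb E}[(\mathcal U_\nu\bar P)(\mathbf y,\mathbf v)]+O(N^{-1/4}).\tag{10}$$

Let $\iota(j)$ be the sensor of slot $j$, and define
$$\Theta_{\mathbf s}=\sum_j\sum_{l=2}^d\kappa_{\iota(j),l}\,\partial_{\mathbf s_j}^l.$$
Define $\Theta_{\mathbf m}$ in the same way with derivatives in $\mathbf m$. By (1),
$$\int(\mathcal U_\nu\bar P)(\mathbf s+\mathbf m,\mathbf v)\,d\tilde\nu(\mathbf m)=e^{-\Theta_{\mathbf s}}\bar P,\qquad\bar P=\int e^{\Theta_{\mathbf m}}P\,d\tilde\nu(\mathbf m).$$
So the last expectation in (10) equals $\tilde{\mathbb E}[e^{\Theta_{\mathbf m}-\Theta_{\mathbf s}}P]$.

On the polynomials of degree at most $d$ in each variable, normed by $\|\cdot\|_\infty$, Lemma 1(b) and (8) give
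$$\|\Theta_{\mathbf m}-\Theta_{\mathbf s}\|\le22bR\sum_{l\ge2}(2d^2/R)^l\le176\,bd^4/R=176\,b/d.$$
Thus $|\mathbb EP-\tilde{\mathbb E}P|\le Cb/d$. Together with (9) and $b/d=D^{-2/21+o(1)}$, this proves the claim. ∎

We can now define the estimator attached to $S$. Use as reference times those $k$ for which all entries of $(\mathbf y(k),\mathbf v(k))$ lie in the window. There are $N'\ge N-2L$ of them. Average each monomial in $(\mathbf y(k),\mathbf v(k))$ of degree at most $D$ over these times.

Fix in advance a finite list of models such that every model has data moments within $\eta$ of those of some member. Such a list exists because the moment vectors form a bounded set in a finite-dimensional space. Let $\hat M_S$ be the first member whose data moments are within $2\eta$ of the observed averages, or the first member of the list if there is none. Put
$$\hat\mu_S=\mu[\hat M_S].\tag{11}$$

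**Proposition 2.** Let Assumptions 1 and 2 hold, and let $S\cap W=\emptyset$. With probability at least $1-\exp(-N^{1/3-o(1)})$,
$$\operatorname{dist}(\hat\mu_S,\mu_N)\le D^{-2/21+o(1)}.$$

*Proof.* Define a model $M^\star$, which depends on the realized signals, as follows. Choose a reference time $k$ uniformly, take $(x(k),\mathbf s(k),\mathbf v(k))$, and adjoin a fresh independent vector $\mathbf m$ with the true noise distribution $\nu$.

For a monomial $P(x,\mathbf y,\mathbf v)$ of degree at most $D$, let
$$Z_k=P(x(k),\mathbf y(k),\mathbf v(k))-\int P(x(k),\mathbf s(k)+\mathbf m,\mathbf v(k))\,d\nu(\mathbf m).$$
Then $|Z_k|\le2$. Along each residue class of $k$ modulo $L+1$, the $Z_k$ are martingale differences, for the following reasons.

- In (A), the slot sets of these times are disjoint. The noise in $S$ is independent of $x$, of $u$ and of the readings outside $S$.
- In (B), the triple $(x(k),\mathbf s(k),\mathbf v(k))$ is $\mathcal F_k$-measurable and $\mathbf m(k)$ is independent of $\mathcal F_k$. Moreover, $Z_k$ is $\mathcal F_{k+\ell+1}$-measurable.

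Azuma's inequality, applied to each class, gives
$$\mathbb P\Big(\Big|\frac1{N'}\sum_kZ_k\Big|>\eta\Big)\le2(L+1)\exp\Big(-\frac{\eta^2N'}{16(L+1)}\Big).$$
There are at most $(D+1)^{b+n}=N^{o(1)}$ monomials. So, with the stated probability, all their averages are within $\eta$ of their expectations under $M^\star$.

On this event, some member of the list fits the data within $2\eta$. The data moments of $\hat M_S$ and $M^\star$ then differ by at most $3\eta$, and Proposition 1 bounds $\operatorname{dist}(\hat\mu_S,\mu[M^\star])$.

Finally, approximate a 1-Lipschitz function of $(x,z)$ by a polynomial of degree $d=\lceil D^{2/21}\rceil$ in each variable. Lemmas 1(a) and 2 give
$$\operatorname{dist}(\mu[M^\star],\mu_N)\le C/d+\eta N^{o(1)}+4L/N,$$
where the last term accounts for the unused times. The triangle inequality completes the proof. ∎

## IV. An estimator robust to measurement noise and sensor attacks

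We do not know which subsets are attack-free, so we compute (11) for every $S$ with $\operatorname{card}(S)=p-2q$. For each $J$ with $\operatorname{card}(J)=p-q$, define
$$\pi_J=\max_{S,S'\subset J}\operatorname{dist}(\hat\mu_S,\hat\mu_{S'}).$$
Choose
$$\hat J\in\arg\min_J\pi_J,\qquad\hat\mu=\hat\mu_S\ \text{ for the first }S\subset\hat J.\tag{12}$$

**Theorem 1.** Consider system (2) under Assumptions 1 and 2. There is $N_0$, depending only on the system and on $w$, such that for every window of length $N\ge N_0$,
$$\mathbb P\Big(\operatorname{dist}(\hat\mu,\mu_N)\le(\log N)^{-1/11}\Big)\ge1-\exp(-N^{1/4}).$$

*Proof.* For large $N$, Proposition 2 holds for all attack-free $S$ simultaneously with the stated probability. Let $\varepsilon=D^{-2/21+o(1)}$ be its error bound. Some $J$ is attack-free, so $\pi_{\hat J}\le\pi_J\le2\varepsilon$. The set $\hat J$ contains at most $q$ attacked sensors, so it contains an attack-free set $\bar S$ of size $p-2q$. Therefore
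$$\operatorname{dist}(\hat\mu,\mu_N)\le\pi_{\hat J}+\operatorname{dist}(\hat\mu_{\bar S},\mu_N)\le3\varepsilon.$$
Since $2/21>1/11$, the claim follows. ∎

In particular, we can evaluate the true mean square error of a filter without seeing the state. Fix $\Lambda_0>0$, and let $\Phi$ be the set of all $\Lambda_0$-Lipschitz maps from the cube of records to $[-1,1]^n$.

**Theorem 2.** Consider system (2) under Assumptions 1 and 2. For every sufficiently large horizon $T$, there is a causal estimator $\hat x$ such that, with probability at least $1-\exp(-T^{1/9})$,
$$\frac1T\sum_{k=w}^{w+T-1}|\hat x(k)-x(k)|_2^2\le\inf_{\varphi\in\Phi}\frac1T\sum_{k=w}^{w+T-1}|\varphi(z(k))-x(k)|_2^2+(\log T)^{-1/12}.$$
The estimator does not use $W$ or the laws $\nu_i$.

*Proof.* Let $\Phi_0\subset\Phi$ be a net for the uniform norm with radius $(\log T)^{-1/11}$. By quantizing function values on a grid, we can take $\log\operatorname{card}(\Phi_0)\le(\log T)^C$.

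Divide the horizon into $t=\lfloor T/N\rfloor$ windows of length $N=\lfloor\sqrt T\rfloor$. The remaining times contribute at most $4nN/T$ to the average error. At the end of each window, compute the estimated losses
$$\int|\varphi(z)-x|_2^2\,d\hat\mu\in[0,4n],\qquad\varphi\in\Phi_0.$$
By Theorem 1, with probability at least $1-t\exp(-N^{1/4})$, all of them are within $C(\log N)^{-1/11}$ of the true average losses in all windows.

Update weights on $\Phi_0$ from the estimated losses by the exponential weights rule. During the next window, let $\hat x(k)$ be the weighted mean of the $\varphi(z(k))$. For any sequence of losses in $[0,4n]$, this rule makes the time average of the weighted loss exceed that of the best fixed $\varphi$ by at most
$$4n\sqrt{\log\operatorname{card}(\Phi_0)/(2t)}$$
[18, Theorem 2.2]. By convexity, the true loss of $\hat x$ is at most the weighted true loss. Adding the errors gives an excess of at most $C(\log T)^{-1/11}$, which is below $(\log T)^{-1/12}$ for large $T$. ∎

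The infimum includes every filter in $\Phi$ that ignores the attacked sensors and is tuned to the true noise laws and to the realized trajectory. The memory $w$ and the constant $\Lambda_0$ are arbitrary. The ISS bound of [3] exceeds the attack-free observer gains by a factor of three. In the present stochastic setting, the excess mean square error tends to zero.

## V. Isolation of sensor attacks

Define the true residual and the truncated attack power in a window by
$$r_i(k)=y_i(k)-h_i(x(k)),\qquad\mathcal P_i=\frac1N\sum_k\min\{a_i(k)^2,\ 1/9\}.$$
We call the attack on sensor $i$ *predictable* if, for every $k$, $m_i(k)$ is independent of
$$\mathcal G_k=\sigma\big(x(j),a_i(j):j\le k;\ \ m_i(j):j<k\big).$$
The random attacks simulated in [3] are of this kind. Put $\tau=(\log N)^{-1/12}$.

> **Algorithm 1. Sensor attack isolation.** Input: the data in a window of length $N$.
>
> 1. Compute $\hat\mu_S$ by (11) for every $S$ with $\operatorname{card}(S)=p-2q$.
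> 2. Compute $\hat\mu$ by (12).
> 3. For each $i$, compute $\hat V_i=\int(y_i-h_i(x))^2\,d\hat\mu$, where $y_i$ is the latest reading of sensor $i$ in the record.
> 4. Return $\hat W=\{i:\hat V_i>\operatorname{median}_j\hat V_j+\tau\}$.

Unlike the rule in [3], the algorithm does not need the exact number of attacked sensors.

**Theorem 3.** Consider system (2) under Assumptions 1 and 2. For all sufficiently large $N$, each of the following statements holds with probability at least $1-2\exp(-N^{1/4})$.

(a) Suppose that the laws $\nu_i$ have the same unknown variance. Then $\hat W\subset W$, and $\hat W$ contains every sensor $i$ whose attack is predictable and satisfies $\mathcal P_i\ge2\tau$.

(b) Let the variances be arbitrary, and do not assume predictability. Let $z^-$ be the record without its latest readings, and fix a 1-Lipschitz function $\phi(x,z^-)$ with $|\phi|\le1$. Accuse sensor $i$ if
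$$\Big|\int(y_i-h_i(x))\,\phi\,d\hat\mu\Big|>\tau.$$
Then no attack-free sensor is accused, and every sensor with
$$\Big|\frac1N\sum_kr_i(k)\,\phi(x(k),z^-(k))\Big|\ge2\tau$$
is accused.

*Proof.* (a) Let $\sigma^2\le1/25$ be the common variance, and put $V_i=\frac1N\sum_kr_i(k)^2$. The integrand defining $\hat V_i$ is Lipschitz, so Theorem 1 gives $|\hat V_i-V_i|=o(\tau)$ for all $i$.

Consider a predictable attack. If $|a_i(k)|\le3/5$, no clipping occurs, and $\mathbb E[r_i(k)^2\mid\mathcal G_k]=\sigma^2+a_i(k)^2$. If $|a_i(k)|>3/5$, then $|r_i(k)|\ge2/5$ whether or not clipping occurs. In both cases,
$$\mathbb E[r_i(k)^2\mid\mathcal G_k]\ge\sigma^2+\min\{a_i(k)^2,1/9\}.$$
By Azuma's inequality, outside an event of probability at most $C\exp(-N^{1/3}/C)$, we have $V_i\ge\sigma^2+\mathcal P_i-\eta$ for all predictable attacks, and $|V_i-\sigma^2|\le\eta$ for all $i\notin W$.

The attack-free sensors form a strict majority, so the median of the $\hat V_j$ is $\sigma^2+o(\tau)$. Both claims follow.

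(b) For $i\notin W$, the products $r_i(k)\phi(x(k),z^-(k))$ are bounded martingale differences in either setting. Their average is at most $\eta$ in modulus, outside an event of probability at most $C\exp(-N^{1/3}/C)$. For every $i$, Theorem 1 estimates this average within $o(\tau)$. ∎

Suppose that the variances are equal and that every attack is predictable, with $\liminf_{N\to\infty}\mathcal P_i>0$ on windows starting at time $w$. By (a) and the Borel–Cantelli lemma, almost surely $\hat W=W$ for all large $N$. This holds however small the attacks are compared with the noise.

The two extra conditions in (a) cannot simply be dropped. Without a relation among the variances, a small white attack is the same as a noisier sensor. Without predictability, the attacker can replace the noise by a fresh sample from the same law. Part (b) needs neither condition. It covers, for example, a small bias or an attack correlated with the state.

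We finally show that the logarithmic dependence on $N$ belongs to the problem.

**Example 2.** Let $p=4$, $q=1$, and
$$x_1^+=f_1(x_1)+u,\qquad x_2^+=f_2(x_1),\qquad h(x)=(x_1,x_1,x_1,x_2),\tag{13}$$
where
$$f_1(s)=\begin{cases}2|s|,&s\le1,\\ 2+(s-1)/2,&s\ge1,\end{cases}\qquad f_2(s)=\max\{s-3,0\}.$$
The functions $f_1(s)+2s$ and $f_2(s)$ are nondecreasing, so (13) belongs to the class of [3], with $A=\operatorname{diag}(-2,0)$. Every two sensors include one that reads $x_1$, so (3) holds. We take $\mathbb X=[-4,4]^2$, $\mathbb U=[-4,4]$ and noise in $[-1,1]$. Dividing all signals by 20 gives the units of Section III and changes the powers below by a constant factor.

**Theorem 4.** For system (13) there is $c_0>0$ with the following property. For every large $N$, there are a deterministic input and a noise law, common to all sensors, for which no test based on the first $N$ samples satisfies both of these requirements, even if it knows the noise law:

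1. Without attack, it raises an alarm with probability at most $1/3$ for every trajectory in $\mathbb X$.
2. It raises an alarm with probability at least $1/2$ for every trajectory in $\mathbb X$ and every deterministic attack on sensor 4 with $\mathcal P_4\ge c_0(\log N)^{-6}$.

*Proof.* Put
$$K=\lceil3\log N\rceil,\qquad\theta=1/200,\qquad\varepsilon=\theta2^{-K},\qquad\beta=\cos\frac{\pi}{2K}.$$

*The input.* Write $x_1(k)=c(k)+\xi(k)$, where $c$ is the periodic offset described below. Use $u(k)=c(k+1)-f_1(c(k))$, reduced by $\varepsilon$ during the first phase. Each cycle consists of three phases of $K$ steps.

- In the first phase, $c=0$ and $\xi=\varepsilon t$ with $t\in[-1,1]$. Each step maps $t$ to $2|t|-1$.
- In the second phase, $c=1/2$. Each step doubles $\xi$, taking it from $\varepsilon t$ to $\theta t$.
- In the third phase, $c=3+\theta\beta$ at the first step and $c=2$ afterwards. Each step halves $\xi$, returning it to $\varepsilon t$.

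Take $x_2(0)=0$. The first step of the third phase produces $x_2^+=\theta\max\{\beta+t,0\}$, and every other step produces $x_2^+=0$. The state stays in $\mathbb X$ and the input in $\mathbb U$.

Let $t_j$ be the value of $t$ during the last two phases of cycle $j$. The $K$-th iterate of $t\mapsto2|t|-1$ maps each of $2^K$ equal subintervals of $[-1,1]$ onto $[-1,1]$. By choosing preimages backwards, for any finite sequence of targets $t_j^\star\in[-1,1]$ we find an initial state with $|t_j-t_j^\star|\le2^{1-K}$ for all $j$. We do this for $\lceil N/(3K)\rceil$ cycles.

*Two scenarios.* In both scenarios the targets are i.i.d., and $l$ is uniform on $\{1,\dots,2K\}$.

- In scenario 0, $t^\star=\cos\big((2l-1)\pi/(2K)\big)$, so $t^\star\ge-\beta$. There is no attack.
- In scenario 1, $t^\star=\cos(l\pi/K)$. At the one time in each cycle when $x_2$ can be nonzero, sensor 4 receives the attack $\theta\min\{\beta+t^\star,0\}$.

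Under both target distributions, the Chebyshev polynomials of degrees $1,\dots,2K-1$ have mean zero. The two distributions therefore have the same moments up to degree $2K-1$.

In scenario 1, $t^\star=-1$ has probability $1/(2K)$, and the attack then has modulus $\theta(1-\beta)\ge\theta/K^2$. With probability tending to one, at least $N/(12K^2)$ complete cycles have this target. On that event,
$$\mathcal P_4\ge\frac{\theta^2}{12K^6}.\tag{14}$$

In both scenarios, the $12K$ noise-free readings of cycle $j$, including the attack, differ entrywise by at most $2^{1-K}$ from the ideal vector
$$e_0+\theta t_j^\star e_1.\tag{15}$$
The vectors $e_0$ and $e_1$ are fixed and are the same in both scenarios. Each of the first three sensors contributes less than 3 to the sum of the moduli of the entries of $e_1$, and the fourth contributes 1. That sum is thus at most 10.

*The noise.* Let each noise sample be the mean of $2K$ independent variables uniform on $[-1,1]$. Its density $\varrho$ is a convolution of $2K$ uniform densities, and the derivative of each factor is a measure of total variation $2K$. Hence
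$$\|\varrho^{(l)}\|_{L^1}\le(2K)^l,\qquad l\le K.$$
Replacing all noise-free readings by (15) therefore changes the density of the data by $O(NK2^{-K})=o(1)$ in $L^1$.

After this replacement the cycles are independent. Given $t^\star$, the density of one cycle is a translate of a product of copies of $\varrho$. Its $K$-th derivative in $t^\star$ has $L^1$ norm at most $(20K\theta)^K$. Expand it in $t^\star$ about 0 to degree $K-1$. The polynomial terms have the same average in the two scenarios, and the remainder has norm at most
$$\frac{(20K\theta)^K}{K!}\le(20e\theta)^K\le e^{-K}.$$
Summing over the cycles, the two data distributions are at $L^1$ distance at most $2Ne^{-K}+o(1)=o(1)$.

A test that meets the first requirement thus raises an alarm with probability at most $1/3+o(1)$ in scenario 1. Since (14) holds with probability $1-o(1)$, some fixed target sequence satisfies (14) and has alarm probability below $1/2$. For that sequence, both the trajectory and the attack are deterministic, so the second requirement fails. ∎

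The attacks in Theorem 4 satisfy setting (A) and the conditions of Theorem 3(a). For system (13) and small $\delta$, the shortest window $N(\delta)$ from which on predictable attacks of power $\delta$ can be isolated, uniformly over inputs and common noise laws, therefore satisfies
$$c_1\,\delta^{-1/6}\le\log N(\delta)\le C\,\delta^{-12}$$
for some $c_1>0$. The upper bound holds for every system satisfying Assumption 2.

## VI. Conclusion

For nonlinear systems with bounded trajectories and independent, bounded, zero-mean noise, we have shown in two settings that the joint statistics of the state and the data can be recovered in spite of sensor attacks and without knowing the noise distribution. With equal noise variances, predictable attacks of any positive power are eventually isolated. A causal estimator asymptotically matches the best finite-memory Lipschitz filter chosen in hindsight. In setting (A), the required window can be exponential in a power of the inverse attack power, even for a second-order system with monotone nonlinearities.

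The exponents in our upper and lower bounds do not match, and we have no lower bound for setting (B). Process disturbances, feedback without delay and efficient computation are not covered. It also remains to determine which nonlinearities allow windows of polynomial length.
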